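# A SHORT PROOF OF CHIU'S LIMIT THEOREM FOR THE STABILIZED BANDWIDTH SELECTOR

Claude

*Autonomous unpublished manuscript*

Kernel regression with an equally spaced circular design of $T$ points is considered. Chiu (1991a) showed that his stabilized Mallows bandwidth is asymptotically normal with relative rate $T^{-1/2}$, provided that the errors are independent with common finite cumulants and the Fourier coefficients of the signal lie between suitable powers of the frequency. A shorter proof of this theorem is given. The risk and the stabilized criterion are written, up to negligible terms, as the same linear function of a variance and a sequence of squared Fourier coefficients. One deterministic lemma then locates both global minimizers, and the random cutoff enters through a single estimate in a weighted $\ell^1$ norm. No almost sure bounds or higher-order cumulants of periodograms are needed. The argument also covers continuous, compactly supported, symmetric probability kernels with a derivative of bounded variation, such as the Epanechnikov kernel.

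*AMS subject classifications.* Primary 62G08; secondary 62G20, 62M15.

*Key words and phrases.* Kernel regression, bandwidth selection, stabilized criterion, periodogram, asymptotic normality.

## 1. Introduction

Bandwidths chosen by cross-validation or by Mallows' criterion approach the optimal bandwidth at the slow relative rate $T^{-1/10}$ [Rice (1984) and Härdle, Hall and Marron (1988)]. Chiu (1991a) traced the difficulty to the high-frequency periodogram ordinates and replaced them, beyond a data-driven cutoff, by an estimate of the noise level. His main result, Theorem 3 of that article, concerns an equally spaced circular design and a smooth signal with regularly decaying Fourier coefficients. It states that the resulting bandwidth is asymptotically normal with relative rate $T^{-1/2}$. Frequency cutoffs for density estimation were studied in Chiu (1991b, 1992), Wu (1995) and Wu and Tsai (2004), and a plug-in version for regression was considered in Koláček (2008). We know of no proof of the regression theorem other than the original one.

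That proof first bounds the cutoff almost surely, using periodogram cumulants of all orders and a maximal bound for the Fourier transform of the noise. It splits the error of the criterion into five terms, which are estimated once to obtain strong consistency and again after differentiation. Normality is deduced from joint cumulants of all orders, by a computation for which the reader is referred to Brillinger (1981).

We give a proof, under the same conditions on the signal and the noise and a weaker condition on the kernel, in which no probability estimate involves the bandwidth. Besides elementary moment calculations, it needs only the central limit theorem for finitely dependent variables. Section 2 describes the model. Section 3 defines the selector and puts it in the form on which the proof is based. The theorem is stated in Section 4, some remarks are collected in Section 5 and the proof is given in Section 6.

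## 2. The kernel estimate and its risk

Let $Y(t)=m(t/T)+\varepsilon(t)$, $t=0,\dots,T-1$, where $m$ is continuous with period 1 and the errors are independent with mean zero and variance $\sigma^2$. All series are extended with period $T$. For a symmetric density $w$ and a bandwidth $\beta>0$, the estimate and its risk are

$$\hat m_\beta(t/T)=(T\beta)^{-1}\sum_{u\in\mathbb Z}w\{u/(T\beta)\}Y(t+u),\qquad R_T(\beta)=E\sum_{t=0}^{T-1}\{m(t/T)-\hat m_\beta(t/T)\}^2.$$

Let $\beta_{0T}=T^{-1/5}\theta_{0T}$ minimize $R_T$ over $(0,\infty)$. With $\rho=\int w^2(x)\,dx$ and $\mu=\int x^2w(x)\,dx$, the limiting risk is

$$A(\theta)=\sigma^2\rho/\theta+\tfrac14\mu^2\theta^4\int_0^1\{m''(x)\}^2dx .$$

We have $A''>0$, and we denote the minimizer of $A$ by $\theta_0$.

Put $\lambda_j=2\pi j/T$, $N=[(T-1)/2]$ and

$$y_j=T^{-1}\sum_{t=0}^{T-1}Y(t)\exp(-i\lambda_jt)=s_j+e_j,$$

where $s_j$ comes from the signal and $e_j$ from the noise. The periodogram of $Y$ at $\lambda_j$ is $T|y_j|^2/(2\pi)$. Smoothing multiplies $y_j$ by

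$$W_j=W_j(\beta)=(T\beta)^{-1}\sum_{u\in\mathbb Z}w\{u/(T\beta)\}\cos(\lambda_ju). \tag{2.1}$$

Let $B=\{0\}$ for odd $T$ and $B=\{0,T/2\}$ for even $T$. By Parseval's formula,

$$R_T(\beta)=2\sum_{j=1}^N\{Ta^*_j(1-W_j)^2+\sigma^2W_j^2\}+r(\beta), \tag{2.2}$$

where

$$a_j^*=|s_j|^2\,1\{j\le N\},\qquad r(\beta)=\sum_{j\in B}\{T|s_j|^2(1-W_j)^2+\sigma^2W_j^2\}.$$

## 3. The stabilized criterion and the idea of the proof

The two variance estimates of Chiu (1991a) are computed from the differences $Y(t)-Y(t-1)$. With the differences taken around the circle (for other conventions see Remark 2), they are

$$\hat\sigma^2=N^{-1}\sum_{j=1}^Nb_jT|y_j|^2,\qquad b_j=\begin{cases}1-\cos\lambda_j&\text{for }\hat\sigma_1^2,\\ N(N-j_0+1)^{-1}1\{j\ge j_0\}&\text{for }\hat\sigma_2^2.\end{cases} \tag{3.1}$$

Fix $c>1$. Let $J$ be the first $j\in\{1,\dots,N\}$ with $T|y_j|^2<c\hat\sigma^2$, or $N+1$ if there is none. The stabilized Mallows criterion is

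$$\tilde R_T(\beta)=2\sum_{j=1}^{J-1}T|y_j|^2(1-W_j)^2+2\hat\sigma^2\sum_{j=J}^N(1-W_j)^2-T\hat\sigma^2+2\hat\sigma^2w(0)/\beta .$$

Let $\tilde\beta=T^{-1/5}\tilde\theta$ be any measurable choice of a global minimizer over $(0,\infty)$. The proof will show that a minimizer exists with probability tending to 1.

By (2.1), the sum of $W_j$ over a period is $\beta^{-1}\sum_{n\in\mathbb Z}w(n/\beta)$. Expanding $2\hat\sigma^2\sum_{j=1}^N(1-W_j)^2$ therefore gives

$$\tilde R_T(\beta)=2\sum_{j=1}^N\{T\tilde a_j(1-W_j)^2+\hat\sigma^2W_j^2\}+\tilde r(\beta), \tag{3.2}$$

where

$$\tilde a_j=(|y_j|^2-\hat\sigma^2/T)\,1\{j<J\},\qquad \tilde r(\beta)=\hat\sigma^2\Big\{\sum_{j\in B}(2W_j-1)-2\beta^{-1}\sum_{n\ne0}w(n/\beta)\Big\}.$$

Apart from the remainders, (3.2) is (2.2) with $(\tilde a,\hat\sigma^2)$ in place of $(a^*,\sigma^2)$. The stopping rule makes every $\tilde a_j$ nonnegative, so one argument will confine both minimizers to the scale $T^{-1/5}$. On that scale, both normalized functions are within $O(T^{-6/5})$ of a smooth function which is linear in the coefficients. An error of this size moves a minimizer by only $O(T^{-3/5})$, so neither criterion has to be differentiated. What remains is to linearize $\tilde a-a^*$ and $\hat\sigma^2-\sigma^2$, which do not depend on $\beta$.

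## 4. Assumptions and the asymptotic result

ASSUMPTION 1. The $\varepsilon(t)$ are independent and have the same finite cumulants $\kappa_h$, $h\ge1$, with $\kappa_1=0$ and $\kappa_2=\sigma^2>0$.

ASSUMPTION 2. The symmetric probability density $w$ vanishes outside $[-1/2,1/2]$. It is absolutely continuous on the line, with a derivative of bounded variation.

ASSUMPTION 3. For some positive $M_1,M_2,K_1,K_2$ and all large $T$,

$$|s_j|^2\le M_1j^{-K_1}\quad(1\le j\le N),\qquad |s_j|^2\ge M_2j^{-K_2}\quad(1\le j\le T^{1/K_1}).$$

Assumptions 1 and 3 are those of Chiu (1991a). His kernels vanish at $\pm1/2$ and have a Hölder continuous second derivative on their support, so they satisfy Assumption 2. The Epanechnikov and triangular kernels satisfy it as well.

THEOREM 1. *Suppose that Assumptions 1–3 hold with $10<K_1\le K_2<2K_1-10$. Let $\hat\sigma^2$ be $\hat\sigma_1^2$, or $\hat\sigma_2^2$ with $j_0/T\to\tau\in(0,1/2)$. Then $T^{1/2}(\tilde\theta-\theta_{0T})$ converges in distribution to the centered normal law with variance*

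$$\{A''(\theta_0)\}^{-2}\Big[\theta_0^{-4}\rho^2V+4\theta_0^6\sigma^2\mu^4\int_0^1\{m^{(4)}(x)\}^2dx\Big].$$

*Here $V$, the asymptotic variance of $T^{1/2}(\hat\sigma^2-\sigma^2)$, equals $\kappa_4+3\sigma^4$ for $\hat\sigma_1^2$ and $\kappa_4+2\sigma^4/(1-2\tau)$ for $\hat\sigma_2^2$.*

The condition $\tau<1/2$ is implicit in the original statement. Indeed $j_0\le N$, and for $\tau=1/2$ only $o(T)$ ordinates are averaged, so that there is no finite $V$.

## 5. Remarks

REMARK 1. Several ingredients are borrowed. The Fourier treatment of the problem goes back to Rice (1984). From Chiu (1991a) we take the representation (3.2), which he gave for known $\sigma^2$, the use of Poisson summation, the trapping of $J$ between two powers of $T$ with a block average for the upper bound, and the identification of the two leading terms. Locating a minimizer from the values of a criterion is a familiar device; see, for example, Hjort and Pollard (1993). The covariance formula and the trigonometric approximation used for Lemma 3 are standard in time series analysis [Brockwell and Davis (1991), Chapter 10]. The simplification lies in combining the deterministic Lemma 1 with the norm estimate of Lemma 2, which gives consistency and the linear expansion together.

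REMARK 2. The convention for the first difference is immaterial. Write (3.1) as $(NT)^{-1}\sum_{j=1}^N g_j|d_j|^2$, where $d_j=T\{1-\exp(-i\lambda_j)\}y_j$ is the transform of the differences and the $g_j$ are bounded. Omitting or altering the difference at $t=0$ adds the same $O_p(1)$ quantity to every $d_j$. Since $\sum|s_j|=O(1)$ and the $e_j$ are orthogonal with variance $\sigma^2/T$, we have $\sum g_jd_j=O_p(T)$. Hence $\hat\sigma^2$ changes by $O_p(T^{-1})$, which affects neither Lemma 3 nor the rest of the proof.

REMARK 3. Strong consistency is not needed for Theorem 1, but it also follows from Lemma 1. Suppose, as in Theorem 1 of Chiu (1991a), that Assumptions 1–3 hold with $K_1>5$ and that $\hat\sigma^2\to\sigma^2$ almost surely. Take $U=[T^\alpha]$ with $1/K_1<\alpha<1/5$, and $0<\delta<1-5\alpha$.

Under Assumption 1, a form $Q=\sum c_{st}\varepsilon(s)\varepsilon(t)$ satisfies $E|Q-EQ|^q\le C_q(\sum c_{st}^2)^{q/2}$ for $q\ge2$ [Whittle (1960)]. For the block average of $T|e_j|^2$ in the proof of Lemma 2, $\sum c_{st}^2=1/(2U)$. This bound, (6.6) and the Borel–Cantelli lemma show that, almost surely, $J\le2U$ and $\max_{j\le N}T|e_j|^2\le T^\delta$ for all large $T$. In the notation of Section 6, it follows that $y_j\to m_j\ne0$ and $\tilde a_j\to a_j^0$ for each $j\ge1$. Also $0\le\tilde a_j\le2M_1j^{-K_1}+2T^{\delta-1}1\{j\le2U\}$. Thus $\|\tilde a-a^0\|\to0$, and Lemma 1 gives $\tilde\theta\to\theta_0$ almost surely.

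## 6. Proofs

We write $C$ for positive constants which do not depend on $T$, $j$ or $\beta$. For a sequence $a=(a_1,a_2,\dots)$, let $\|a\|=\sum_{j\ge1}j^4|a_j|$.

Let $m_j=\int_0^1m(x)\exp(-2\pi ijx)\,dx$ and $a_j^0=|m_j|^2$. The Riemann sums $s_j$ converge to $m_j$, so Assumption 3 gives $0<a_j^0\le M_1j^{-K_1}$. If $K_1>5$, then $m$ is continuously differentiable, and $\|a^*-a^0\|\to0$ by dominated convergence. If $K_1>10$, then $\sum j^{4-K_1/2}<\infty$, and $m^{(4)}$ is continuous with an absolutely convergent Fourier series.

Put $\psi(z)=\int w(x)\cos(zx)\,dx$ and $f=(1-\psi)^2$. The smooth function mentioned in Section 3 is

$$F(\theta;a,v)=v\rho/\theta+2\sum_{j\ge1}(2\pi j)^4a_j\phi_j(\theta),\qquad \phi_j(\theta)=h_j^{-4}f(h_j\theta),\quad h_j=2\pi jT^{-1/5}.$$

We have $f(z)=\mu^2z^4/4+O(z^6)$ near zero, and $f^{(4)}$ is bounded and continuous. By Taylor's theorem, $\phi_j^{(k)}(\theta)=\theta^{4-k}f^{(4)}(\zeta)/(4-k)!$ for $k=0,1,2$ and some $\zeta\in(0,h_j\theta)$. Hence, uniformly on compact subsets of $(0,\infty)$,

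$$\sup_{j,T}|\phi_j^{(k)}(\theta)|\le C,\qquad \phi_j^{(k)}(\theta)\to(d/d\theta)^k(\mu^2\theta^4/4)\quad\text{for each }j. \tag{6.1}$$

Since $2\sum_{j\ge1}(2\pi j)^4a^0_j=\int(m'')^2$, dominated convergence shows that if $\|a-a^0\|\to0$ and $v\to\sigma^2$, then

$$F^{(k)}(\theta;a,v)\to A^{(k)}(\theta),\qquad k=0,1,2, \tag{6.2}$$

with the same uniformity. The first lemma involves no probability and holds along any sequence $T\to\infty$.

LEMMA 1. *Suppose that Assumptions 2 and 3 hold with $K_1>5$. Let $(H,a,v)$ be either $(R_T,a^*,\sigma^2)$ or a realization of $(\tilde R_T,\tilde a,\hat\sigma^2)$, and suppose that $\|a-a^0\|\to0$ and $v\to\sigma^2$. Then $H$ has a global minimizer for large $T$, and any such minimizer $T^{-1/5}\theta_T$ satisfies*

$$\theta_T\to\theta_0,\qquad F'(\theta_T;a,v)=O(T^{-3/5}).$$

PROOF. Both $w$ and $w^2$ have derivatives of bounded variation, so their Fourier transforms are $O(z^{-2})$. Poisson's formula $W_j=\sum_n\psi\{2\pi\beta(j+nT)\}$ and its analogue for $w^2$ give, for $0\le j\le T/2$,

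$$|W_j-\psi(2\pi j\beta)|+\Big|(T\beta)^{-1}\sum_uw^2\{u/(T\beta)\}-\rho\Big|\le C(T\beta)^{-2}. \tag{6.3}$$

*Approximation.* Let $\beta=T^{-1/5}\theta$ with $\theta$ in a compact subset of $(0,\infty)$, so that the bound in (6.3) is $O(T^{-8/5})$. Then $W_0-1$ and, for even $T$, $W_{T/2}$ are $O(T^{-8/5})$. Also $s_0=O(1)$, and $s_{T/2}=T^{-1}\sum(-1)^tm(t/T)=O(T^{-1})$. The remainder $r$ or $\tilde r$ is therefore a bounded constant plus $O(T^{-1})$. From (6.3), the inequality $|1-\psi(z)|\le\mu z^2/2$ and Parseval's formula,

$$|(1-W_j)^2-f(h_j\theta)|\le Cj^2T^{-2}\quad(1\le j\le N),\qquad 2\sum_{j=1}^NW_j^2=\rho/\beta-1+O(T^{-7/5}).$$

Since $\|a\|$ is bounded, substitution in (2.2) or (3.2) yields

$$T^{-1/5}\{H(T^{-1/5}\theta)-c_T\}=F(\theta;a,v)+O(T^{-6/5}) \tag{6.4}$$

uniformly on compact sets, where $c_T$ is bounded and does not depend on $\theta$.

*Localization.* The remainders are bounded below on all of $(0,\infty)$. For $r$ this is clear. For $\tilde r$, note that $W_j\ge0$ if $T\beta<1$, that $|W_j|\le2\max w$ otherwise, and that the sum over $n\neq0$ has at most $\beta$ nonzero terms.

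Now take any $\beta$ with $H(\beta)\le H(T^{-1/5})$. The right side is $O(T^{1/5})$ by (6.4). All $a_j$ are nonnegative and $a_1\to a_1^0>0$, so

$$|1-W_1|\le CT^{-2/5},\qquad \sum_{j=1}^NW_j^2\le CT^{1/5}. \tag{6.5}$$

For $1\le j\le1/(3\beta)$, every cosine which contributes to (2.1) is at least $1/2$. Thus $W_j\ge W_0/2\ge W_1/2\ge1/4$ for these $j$ and large $T$, and the second bound in (6.5) forces $1/\beta\le CT^{1/5}$. The first bound and (6.3) then give $1-\psi(2\pi\beta)\le CT^{-2/5}$. But $1-\psi(z)\ge\min(z^2,1)/C$, because $\psi$ is the characteristic function of a density with variance $\mu>0$. Hence $\beta\le CT^{-1/5}$. The continuous function $H$ therefore attains its minimum, and $\theta_T$ stays in a compact subset of $(0,\infty)$.

*Conclusion.* By (6.2) and (6.4), $\theta_T\to\theta_0$. Put $\eta=T^{-3/5}$. By (6.4), $F(\theta_T\pm\eta;a,v)\ge F(\theta_T;a,v)-C\eta^2$. Since $F''$ is bounded near $\theta_0$, Taylor's theorem gives $\eta|F'(\theta_T;a,v)|\le C\eta^2$. □

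We need two elementary facts about the noise. First, for all $j$ and every positive integer $q$,

$$E(T|e_j|^2)=\sigma^2,\qquad E(T|e_j|^2)^q\le C_q. \tag{6.6}$$

Indeed, a term in the expansion of $E|Te_j|^{2q}$ vanishes unless each of its time indices is repeated, which leaves $O(T^q)$ bounded terms. Second, the expansion of fourth moments gives $\operatorname{cov}(T|e_j|^2,T|e_k|^2)=\sigma^41\{j=k\}+\kappa_4/T$ for $1\le j,k\le N$. So, for any real $g_j$,

$$\operatorname{var}\Big(\sum_{j=1}^Ng_jT|e_j|^2\Big)\le C\sum_{j=1}^Ng_j^2. \tag{6.7}$$

LEMMA 2. *Suppose that Assumptions 1 and 3 hold with $10<K_1\le K_2<2K_1-10$, and that $\hat\sigma^2\to\sigma^2$ in probability. Let $\xi_j=2\operatorname{Re}(\bar m_je_j)$, $j\ge1$. Then $\|\tilde a-a^*-\xi\|=o_p(T^{-1/2})$.*

PROOF. The condition on $K_1$ and $K_2$ allows us to choose

$$\frac1{2K_1-10}<\alpha_1<\frac1{K_2}\le\frac1{K_1}<\alpha_2<\frac1{10}.$$

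Put $L=[T^{\alpha_1}]$ and $U=[T^{\alpha_2}]$. For $j\le L$ we have $T|s_j|^2\ge M_2T^{2\delta}$, where $2\delta=1-\alpha_1K_2>0$. By (6.6) with $q$ large, $P(\max_{j\le L}T|e_j|^2>T^\delta)\le C_qLT^{-q\delta}\to0$. Hence $P(J>L)\to1$.

Over the block $U<j\le2U$, the average of $T|s_j|^2$ is at most $M_1TU^{-K_1}\to0$, and the average of $T|e_j|^2$ tends to $\sigma^2$ in probability by (6.7). The average of $T|y_j|^2$ therefore tends to $\sigma^2$ in probability. If $J>2U$, this average is at least $c\hat\sigma^2$. Since $c>1$, we get $P(J\le2U)\to1$.

The difference $\tilde a_j-a_j^*-\xi_j$ equals $|e_j|^2-\hat\sigma^2/T+2\operatorname{Re}\{(\bar s_j-\bar m_j)e_j\}$ for $j<J$, and $-a_j^*-\xi_j$ for $j\ge J$. When $L<J\le2U$, its norm is thus at most

$$\sum_{j\le2U}j^4\Big(|e_j|^2+\frac{\hat\sigma^2}T\Big)+\sum_{j>L}j^4a_j^*+2\sum_{j\le 2U}j^4|s_j-m_j||e_j|+2\sum_{j>L}j^4|m_j||e_j|.$$

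The first two sums are $O_p(U^5/T)$ and $O(L^{5-K_1})$, and both rates are $o(T^{-1/2})$. The last two have expectation $o(T^{-1/2})$ by dominated convergence, since $E|e_j|\le\sigma T^{-1/2}$ and $\sum j^{4-K_1/2}<\infty$. □

The last lemma concerns neither the kernel nor the cutoff. It uses the central limit theorem for $k$-dependent arrays with $k$ fixed [see Berk (1973)]. If the $n$th row consists of $n$ centered $k$-dependent variables with uniformly bounded fourth moments, and its sum $S_n$ satisfies $n^{-1}\operatorname{var}S_n\to s^2$, then $n^{-1/2}S_n\to N(0,s^2)$ in distribution.

LEMMA 3. *Let $X_T=T^{-1/2}\sum_{t=0}^{T-1}m^{(4)}(t/T)\varepsilon(t)$. Under the conditions of Theorem 1, $T^{1/2}(\hat\sigma^2-\sigma^2)$ and $X_T$ converge jointly to independent centered normal variables with variances $V$ and $\sigma^2\int(m^{(4)})^2$.*

PROOF. Both sets of weights in (3.1) satisfy $0\le b_j\le Cj^2/T^2$ and $\sum b_j=N+O(1)$. Thus $N^{-1}\sum b_jT|s_j|^2=O(T^{-2})$, and the Cauchy–Schwarz inequality and (6.7) give

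$$T^{1/2}(\hat\sigma^2-\sigma^2)=Z_T+o_p(1),\qquad Z_T=2T^{-1/2}\sum_{j=1}^Nb_j(T|e_j|^2-\sigma^2).$$

Let $b(\lambda)$, $0\le\lambda\le\pi$, be $1-\cos\lambda$ or $(1-2\tau)^{-1}1\{\lambda\ge2\pi\tau\}$, respectively. Let $p_k(\lambda)=1+2\sum_{h=1}^k\gamma_h\cos h\lambda$ be the $k$th partial sum of its cosine series, and define $Z_{Tk}$ by putting $p_k(\lambda_j)$ for $b_j$ in $Z_T$. By (6.7),

$$\limsup_{T\to\infty}E(Z_T-Z_{Tk})^2\le C\int_0^\pi(b-p_k)^2\to0\qquad\text{as }k\to\infty. \tag{6.8}$$

Since $\sum_{j=0}^{T-1}T|e_j|^2\cos h\lambda_j=\sum_{t=0}^{T-1}\varepsilon(t)\varepsilon(t-h)$, we obtain, after discarding a bounded number of terms,

$$Z_{Tk}=T^{-1/2}\sum_{t=k}^{T-1}\Big\{\varepsilon(t)^2-\sigma^2+2\varepsilon(t)\sum_{h=1}^k\gamma_h\varepsilon(t-h)\Big\}+o_p(1).$$

Pair the $t$th summand with $m^{(4)}(t/T)\varepsilon(t)$. These vectors are $k$-dependent martingale differences with bounded fourth moments. Their average covariance matrix converges to the matrix with diagonal entries

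$$\kappa_4+2\sigma^4\Big(1+2\sum_{h=1}^k\gamma_h^2\Big),\qquad \sigma^2\int(m^{(4)})^2,$$

and off-diagonal entry $\kappa_3\int m^{(4)}=0$. The quoted theorem, applied to linear combinations, shows that $(Z_{Tk},X_T)$ has the corresponding normal limit. By (6.8) we may let $k\to\infty$ in the characteristic functions. The first variance then tends to $\kappa_4+2\sigma^4\pi^{-1}\int_0^\pi b^2=V$. □

PROOF OF THEOREM 1. We have $T^{1/2}E|\xi_j|\le2\sigma|m_j|$ and $\sum j^4|m_j|<\infty$, so $\|\xi\|=O_p(T^{-1/2})$. By Lemmas 3 and 2, $\hat\sigma^2\to\sigma^2$ and $\|\tilde a-a^0\|\to0$ in probability. Every subsequence has a further subsequence along which both limits hold almost surely, and there Lemma 1 applies to almost every realization. Consequently $\tilde\theta\to\theta_0$ and $T^{1/2}F'(\tilde\theta;\tilde a,\hat\sigma^2)\to0$ in probability. Lemma 1 applied to $R_T$ gives $\theta_{0T}\to\theta_0$ and $T^{1/2}F'(\theta_{0T};a^*,\sigma^2)\to0$.

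Subtract the two derivatives. The mean value theorem, (6.2) and the linearity of $F$ in $(a,v)$ yield

$$\{A''(\theta_0)+o_p(1)\}\,T^{1/2}(\tilde\theta-\theta_{0T})=-T^{1/2}F'(\theta_{0T};\tilde a-a^*,\hat\sigma^2-\sigma^2)+o_p(1).$$

By (6.1) and Lemma 2, we may replace $\tilde a-a^*$ by $\xi$ on the right. The numbers $\phi_j'(\theta_{0T})$ are nonrandom and bounded, and each tends to $\mu^2\theta_0^3$. Replacing them by this limit causes an error whose mean absolute value is at most $C\sum j^4|m_j|\,|\phi_j'(\theta_{0T})-\mu^2\theta_0^3|\to0$. Finally, the Fourier series of $m^{(4)}$ gives $T^{1/2}\sum_{j\ge1}(2\pi j)^4\xi_j=X_T$. Therefore

$$T^{1/2}(\tilde\theta-\theta_{0T})=\{A''(\theta_0)\}^{-1}\big\{\theta_0^{-2}\rho\,T^{1/2}(\hat\sigma^2-\sigma^2)-2\theta_0^3\mu^2X_T\big\}+o_p(1),$$

and the theorem follows from Lemma 3. □
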